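\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Limits of the Single-Loop Augmented Lagrangian Method\\ for Misspecified Variational Inequalities with Nonlinear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the single-loop augmented Lagrangian method of Dey, Ahmadi, Yazdandoost Hamedani and Jalilzadeh depends on the speed of learning. As in their work, the operator is monotone and Lipschitz, the domain is compact, the constraints are smooth and convex, and Slater's condition holds at the true parameter. The learning error after $k$ steps is at most $e^{-k/\kappa}$. Early estimates may make the constraints infeasible, and we show that the multipliers accumulated during this period can destabilize the method permanently. If the step-sizes and penalties are nonincreasing, then even with the best tuning and averaging, accuracy $\epsilon$ requires $\Theta(\sqrt\kappa/\epsilon+\kappa\log(1/\epsilon))$ iterations in the worst case. Learning first and optimizing afterwards takes only $\mathcal O(1/\epsilon+\kappa\log(1/\epsilon))$. If the step-sizes are nonincreasing and the schedule is fixed independently of $\kappa$ and of the horizon, the best worst-case rate is $K^{-1/2}$ rather than $K^{-1}$, whatever the penalties. Both losses disappear when the step-size may increase. We give two such rules, neither using $\kappa$, under which the method with tail averaging matches the decoupled bound. The lower bounds concern this method with unclipped multipliers, and the first also holds for Lagrangian extragradient. They are not oracle lower bounds.
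\end{abstract}

\section{Introduction}
A misspecified variational inequality (VI) asks for $x^*\in\mathcal X(\theta^*)$ such that
\begin{equation}\label{eq:VI}\tag{Misspecified VI}
\ip{F(x^*,\theta^*)}{y-x^*}\ge0\quad\text{for all } y\in\mathcal X(\theta^*)\triangleq\{x\in X\mid f(x,\theta^*)\le0\},
\end{equation}
where $f=(f_1,\dots,f_J)$ and the parameter $\theta^*$ solves a secondary VI with a strongly monotone operator $H$. One can approximate $\theta^*$ first and then solve the primary problem, or one can run the two computations simultaneously. Dey et al.\ \cite{dey} take the second route. Their augmented Lagrangian method uses the current estimate $\theta_k$ in iteration $k$, and its ergodic average has infeasibility and relaxed gap $\mathcal O(1/K)$.

The exponent in this bound is optimal already without misspecification \cite{ouyang}. What remains open is the role of learning. The admissible step-size in \cite[Lemma 4.4]{dey} shrinks as the total learning error grows, and the constant in the rate grows with it. We ask whether this dependence is necessary, and whether the $\mathcal O(1/K)$ rate survives when the speed of learning is unknown.

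\subsection{Literature Review}
\textbf{Misspecified problems.} Simultaneous schemes for VIs were developed in \cite{jiang,ahmadi}, for conic programs with misspecified constraints in \cite{aybat}, and for saddle point problems in \cite{ahmadi25}. The closest work is \cite{dey}, whose method and assumptions we adopt. All of these papers give upper bounds. We know of no earlier lower bound for this method in terms of the learning speed.

\textbf{Fully specified constraints.} With nonlinear constraints, the smoothness constant of the Lagrangian grows with the multiplier. Xu \cite{xu21} handles this by backtracking, and Boob, Deng and Khalafi \cite{boob} by setting the step-size from past multipliers. Our feedback rule is a restarted form of the latter idea. Our diminishing rule is of the kind used for stochastic problems in \cite{xu20}. Wu, Luo and Ouyang \cite{wu} reduce the number of constraint evaluations by sliding. Our upper bounds use the forward-reflected-backward estimate of Malitsky and Tam \cite{malitsky} and the drift argument at a Slater point of Yu, Neely and Wei \cite{yu}.

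\textbf{Multiplier dynamics.} Accumulation in an integrator while its target is unreachable is known in control as \emph{windup} \cite{astrom}. Stooke et al.\ \cite{stooke} apply the control viewpoint to multipliers. Recent papers show that sampled constraints can create incorrect equilibria \cite{liu}, and that a periodic mismatch between the primal and dual models can cause resonance \cite{baelde}. Those perturbations persist. Ours decays geometrically, but its effect can be permanent.

\subsection{Research Gap and Our Contribution}
Suppose $\|\theta_k-\theta^*\|\le e^{-k/\kappa}$. For a least-squares learner, $\kappa$ is a condition number. With errors of this size, the dual bound $D_\Lambda$ chosen in \cite{dey} has order $\kappa^{3/2}$, and \cite[Theorem 4.5]{dey} bounds the relaxed gap by $\mathcal O(\kappa^4/K)$ for large $K$. We obtain the following results for their method under Assumption~\ref{as}. The lower bounds use at most two constraints and a Slater margin of $2^{-8}$.

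\begin{enumerate}
\item \emph{Divergence.} On one three-dimensional problem, every constant step-size and penalty fail for all sufficiently slow linearly convergent learners (Theorem~\ref{thm:div}).
\item \emph{A sharp factor $\sqrt\kappa$.} For each $\kappa\ge2$ and $K$, a single instance forces error $\Omega(\min\{1,\sqrt\kappa/K\})$ for all nonincreasing step-sizes and penalties and all averages (Theorem~\ref{thm:sqrt}). This includes adaptive rules. Constant parameters attain the bound, up to the unavoidable learning term.
\item \emph{A change of exponent.} No schedule with nonincreasing step-sizes, fixed independently of $\kappa$ and $K$, has worst-case error $o(K^{-1/2})$ for every $\kappa$ (Theorem~\ref{thm:half}). The exponent $1/2$ is attained.
\item \emph{Removing both losses.} With a constant penalty and a step-size that is repeatedly allowed to grow, a tail average has error $\mathcal O(1/K+e^{-cK/\kappa})$ without knowledge of $\kappa$ (Theorem~\ref{thm:up}).
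\end{enumerate}

For affine constraints, constant parameters independent of $\kappa$ already give the last bound. The losses in items 2 and 3 therefore come from the combination that \cite{dey} introduced for VIs: constraints that are both nonlinear and misspecified.

\begin{table}[H]
\centering\footnotesize
\caption{Worst-case error for large $K$. Constants may depend on the Slater margin and on $J$. A term $e^{-cK/\kappa}$ is omitted from the last four upper bounds.}
\begin{tabular}{|l|l|c|c|}
\hline
Parameters & Output & Lower bound & Upper bound\\ \hline
Constant, as in \cite{dey} & uniform average & -- & $\kappa^4/K$ \cite{dey}\\ \hline
Best possible & uniform average & $\kappa/K$ & $\kappa/K$\\ \hline
$\gamma_k,\rho_k$ nonincreasing & best average & $\sqrt\kappa/K$ & $\sqrt\kappa/K$\\ \hline
$\gamma_k$ nonincreasing, schedule free of $\kappa,K$ & best average & $K^{-1/2}$ (for some $\kappa$, infinitely often) & $K^{-1/2}$\\ \hline
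$\gamma_k$ nonmonotone, rule free of $\kappa,K$ & tail average & $1/K$ \cite{ouyang} & $1/K$\\ \hline
Learn, then optimize & uniform average & $1/K$ \cite{ouyang} & $1/K$\\ \hline
\end{tabular}
\end{table}

\subsection{Motivating Example}
Take $X=[-1,1]$, $F=0$ and $f(x,\theta)=x^2/2+\theta-1/4$, with estimates $\theta_k\downarrow\theta^*=0$. Use a constant step-size $\gamma$ and penalty $\rho$. While $\theta_k\ge1/2$, the estimated problem is infeasible and the multiplier gains at least $\rho/4$ per iteration. It thus reaches order $\rho\kappa$. The same happens to the price cap in the Cournot model of \cite{dey} when the estimated slope is too small.

With a curved constraint the method may never recover. If $|x_k|=1$ and $\gamma\lambda_k\ge2$, the primal step overshoots and $x_{k+1}=-x_k$. Both endpoints violate the true constraint, so the multiplier grows again and the cycle continues, however accurate $\theta_k$ becomes. This suggests that stability requires $\gamma\rho\kappa\lesssim1$. Since the error behaves like $(1/\gamma+1/\rho)/K$, one expects a rate of $\sqrt\kappa/K$. We prove this below.

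\paragraph{Outline of the paper:} Section~\ref{sec:pre} fixes the problem class and the error measure. Section~\ref{sec:method} recalls the method and introduces the step-size rules. Sections~\ref{sec:low} and~\ref{sec:up} state the lower and upper bounds. Their proofs are in the appendices.

\section{Preliminaries and Assumptions}\label{sec:pre}
\paragraph{Notation.} Norms are Euclidean for vectors and spectral for matrices. We write $[\cdot]_+$ for the componentwise positive part, $\Pi_X$ for projection onto $X$, and $\nabla f$ for the Jacobian in $x$. We set $\delta_k\triangleq\|\theta_k-\theta^*\|$.

\begin{assumption}\label{as}
The sets $X$ and $\Theta$ are compact and convex, with diameters at most $1$. For all $x,y\in X$ and $\theta,\vartheta\in\Theta$:
\begin{enumerate}
\item[(i)] $F(\cdot,\theta)$ is monotone, $\|F(x,\theta)\|\le1$, and $\|F(x,\theta)-F(y,\vartheta)\|\le\|x-y\|+\|\theta-\vartheta\|$.
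\item[(ii)] Each $f_j(\cdot,\theta)$ is convex and differentiable, $\|f(x,\theta)\|\le1$, $\|\nabla f(x,\theta)\|\le1$, and
\[
\|f(x,\theta)-f(x,\vartheta)\|\le\|\theta-\vartheta\|,\qquad \|\nabla f(x,\theta)-\nabla f(y,\theta)\|\le\ell\|x-y\|.
\]
Here $\ell=1$, except that we take $\ell=0$ for constraints that are affine in $x$.
\item[(iii)] Some $\hat x\in X$ satisfies $f_j(\hat x,\theta^*)\le-\sigma$ for every $j$, where $\sigma\in(0,1]$ is a power of $1/2$.
\item[(iv)] The estimates lie in $\Theta$ and satisfy $\delta_k\le e^{-k/\kappa}$ for some $\kappa\ge1$.
\end{enumerate}
\end{assumption}

Conditions (i)--(iii) are the assumptions of \cite{dey} on the primary problem, after rescaling $x,\theta,F,f$. Rescaling only multiplies the step-sizes and penalties by constants. If $H$ is $L_H$-Lipschitz and $\mu_H$-strongly monotone, projected steps of length $\mu_H/L_H^2$ give (iv) with $\kappa=2L_H^2/\mu_H^2$. If $H$ is a gradient, steps of length $1/L_H$ give $\kappa=L_H/\mu_H$.

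We fix $\sigma$ and $J$. Let $\mathcal P(\kappa)$ be the class of instances $(X,\Theta,F,f,\theta^*,x_0,\{\theta_k\})$ with at most $J$ constraints that satisfy Assumption~\ref{as}.

\begin{definition}
For $x\in X$, let
\[
\Gap(x)\triangleq\sup_{y\in\mathcal X(\theta^*)}\ip{F(y,\theta^*)}{x-y},\qquad
\Err(x)\triangleq\max\{\mathbf 1^\top[f(x,\theta^*)]_+,\ \Gap(x)\}.
\]
The relaxed gap $\widetilde\Gap_\epsilon(x)$ of \cite{dey} is the same supremum taken over $\{y\in X\mid\mathbf 1^\top[f(y,\theta^*)]_+\le\epsilon\}$.
\end{definition}

The function $\Err$ is convex and takes values in $[0,\sqrt J]$. By the next lemma, our lower bounds apply to the relaxed gap of any radius. Our upper bounds also carry over, in the form used in \cite[Theorem 4.5]{dey}.

\begin{lemma}
For all $x\in X$ and $\epsilon\ge0$, $\ \Gap(x)\le\widetilde\Gap_\epsilon(x)\le\Gap(x)+2\epsilon/\sigma$.
\end{lemma}
\begin{proof}
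The first inequality is clear. If $y$ lies in the enlarged set, then $(\sigma y+\epsilon\hat x)/(\sigma+\epsilon)$ is feasible and within $\epsilon/\sigma$ of $y$. The function $y\mapsto\ip{F(y,\theta^*)}{x-y}$ is $2$-Lipschitz on $X$, which gives the second inequality.
\end{proof}

\section{The Method and Proposed Step-Size Rules}\label{sec:method}
Algorithm~\ref{alg} is the method of \cite{dey}, with the estimates $\theta_k$ supplied by the learner.

\begin{algorithm}[H]
\caption{Augmented Lagrangian method of \cite{dey}}\label{alg}
\begin{algorithmic}[1]
\State Set $x_{-1}=x_0$, $\theta_{-1}=\theta_0$, $\lambda_0=0$. All step-sizes $\gamma_k$ and penalties $\rho_k$ are positive.
\For{$k=0,1,2,\dots$}
\State $G_k\gets2F(x_k,\theta_k)-F(x_{k-1},\theta_{k-1})$ and $\nu_k\gets[\lambda_k+\rho_kf(x_k,\theta_k)]_+$
\State $x_{k+1}\gets\Pi_X[x_k-\gamma_k(G_k+\nabla f(x_k,\theta_k)^\top\nu_k)]$
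\State $\lambda_{k+1}\gets[\lambda_k+\rho_kf(x_{k+1},\theta_k)]_+$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $R_k\triangleq\sum_{i<k}\rho_i$. Since $\|f\|\le1$, we always have $\|\lambda_k\|\le R_k$. Let $\bar x_K$ be the mean of $x_1,\dots,x_K$, and let $\tilde x_K$ be the mean of $x_{\lfloor K/2\rfloor+1},\dots,x_K$. With $\Lambda\triangleq128/\sigma$, we consider four rules.

\begin{description}
\item[Constant.] $\gamma_k=\rho_k=\sigma/(30\sqrt\kappa)$.
\item[Diminishing.] $\gamma_k=\rho_k=1/(5\sqrt{k+1})$.
\item[Warm-up.] Set $\rho_k=1$, and $\gamma_k=1/(2\Lambda)$ for $k<\Lambda$. For $j\ge1$, epoch $j$ consists of the iterations $\Lambda^j\le k<\Lambda^{j+1}$. For $B=\Lambda^j,\Lambda^j/2,\dots,\Lambda$ in turn, take $8B/\sigma$ steps with $\gamma_k=1/(2B)$. Keep $\gamma_k=1/(2\Lambda)$ for the rest of the epoch.
\item[Feedback.] Set $\rho_k=1$ and $\gamma_0=1/4$. For $2^j\le k<2^{j+1}$, set $\gamma_k=(4+\max_{2^j\le i\le k}\|\lambda_i\|)^{-1}$.
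\end{description}

Only the constant rule uses $\kappa$. The warm-up rule is fixed in advance. The feedback rule needs neither $\sigma$ nor a bound on the optimal multiplier.

\section{Lower Bounds}\label{sec:low}
Throughout this section, $\sigma\le2^{-8}$ and $J\ge2$. We have not optimized the numerical constants.

\begin{definition}\label{def:I}
Let $\tau\ge1$ be an integer, $s\in(0,1/4]$, and $\psi(\theta)\triangleq[1/2-\theta]_+$. The instance $\mathcal I(\tau,s)$ has
\[
x=(u,w,z)\in X=[-\tfrac14,\tfrac14]\times[0,\tfrac12]\times[-\tfrac12,0],\qquad x_0=0,
\]
with $\Theta=[0,1]$, $\theta^*=0$, $\theta_k=2^{-k/\tau}$, and
\[
F=\bigl(0,-s\psi(\theta),-\tfrac12\bigr),\qquad
f_1=\tfrac12\bigl(u-\tfrac14\psi(\theta)\bigr)^2+\frac{\theta}{32}+\frac{w-1}{256},\qquad
f_2=z+2s\psi(\theta).
\]
\end{definition}

The estimates are produced by the learner of \cite{dey} with $H(\theta)=(1-2^{-1/\tau})\theta$ and unit step. They are also the slow coordinate of gradient descent, with step $1/L_H$, on a least-squares problem with Hessian $\operatorname{diag}(1-2^{-1/\tau},1)$. That problem has condition number $\Theta(\tau)$.

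Each coordinate has one role. The coordinate $u$ becomes unstable if $\gamma_kR_k$ stays large. The coordinate $w$ is slow if the step-sizes are small, and $z$ is slow if the penalties are small.

\begin{lemma}[Windup]\label{lem:wind}
The instance $\mathcal I(\tau,s)$ belongs to $\mathcal P(\kappa)$ for every $\kappa\ge2\tau$, and the following hold.
\begin{enumerate}
\item[(i)] If $w\le1/4$ or $z=0$, then $\Err(u,w,z)\ge s/12$.
\item[(ii)] The iterates satisfy $w_{k+1}\le w_k+\gamma_ks$ for all $k$.
\item[(iii)] Let $\tau<T\le\infty$. Suppose $\gamma_kR_k\ge2^{10}$ and $R_k\ge2^{16}s$ for $\tau<k<T$. Then $w_k=0$ and $\lambda^{(1)}_k\ge R_k/256$ for all $k\le T$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:wind}.\end{proof}

Taking $T=\infty$ and $s=2^{-16}$ in (iii), and applying (i), gives the first result. The primary problem in it does not depend on $\tau$.

\begin{theorem}[Divergence]\label{thm:div}
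Suppose $R_{\tau+1}\ge1$ and $\gamma_kR_k\ge2^{10}$ for all $k>\tau$. On $\mathcal I(\tau,2^{-16})$, Algorithm~\ref{alg} has $\|\lambda_k\|\ge R_k/256$ for all $k$, and every convex combination of its iterates has error at least $2^{-20}$. In particular, for constant parameters the multipliers diverge and no average converges to a solution once $\rho\tau\ge\max\{1,2^{10}/\gamma\}$.
\end{theorem}

The dependence of the step-size on the learning error in \cite[Lemma 4.4]{dey} therefore cannot be removed. The next theorem measures its cost. The instance is chosen before the parameters, so the bound covers every adaptive rule that only decreases them.

\begin{theorem}[Nonincreasing parameters]\label{thm:sqrt}
For every $\kappa\ge2$ and $K\ge1$, there is an instance in $\mathcal P(\kappa)$ with the following property. For all nonincreasing sequences $\{\gamma_k\}$ and $\{\rho_k\}$,
\[
\Err(x)\ge2^{-21}\min\{1,\sqrt\kappa/K\}\qquad\text{for all }x\in\conv\{x_0,\dots,x_K\}.
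\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:sqrt}.\end{proof}

We now fix the schedule before the learner is chosen. For given sequences $\{\gamma_k\}$ and $\{\rho_k\}$, define the worst-case error of the best average by
\[
E_K(\kappa)\triangleq\sup_{\mathcal P(\kappa)}\ \min_{x\in\conv\{x_0,\dots,x_K\}}\Err(x).
\]

\begin{theorem}[Schedules independent of the learner]\label{thm:half}
Fix a nonincreasing sequence $\{\gamma_k\}$ and an arbitrary sequence $\{\rho_k\}$. At least one of the following holds.
\begin{enumerate}
\item[(a)] For every sufficiently large $\kappa$, $E_K(\kappa)\ge2^{-20}$ for all $K$.
\item[(b)] For some $c>0$ depending on the schedule, $E_K(1)\ge c/\sqrt K$ for infinitely many $K$.
\end{enumerate}
Hence no such schedule satisfies $E_K(\kappa)=o(K^{-1/2})$ for every $\kappa$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:half}.\end{proof}

Two simpler bounds hold without any monotonicity.

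\begin{proposition}\label{prop:delay}
For every $\kappa\ge1$ and $K\ge1$, there are two instances in $\mathcal P(\kappa)$ such that, for every choice of parameters, $\Err\ge e^{-K/\kappa}$ on $\conv\{x_0,\dots,x_K\}$ in the first, and $\Err(\bar x_K)\ge e^{-1}\min\{1,\kappa/K\}$ in the second.
\end{proposition}
\begin{proof}
Take $X=\Theta=[0,1]$, $x_0=\theta^*=0$, $\theta_k=e^{-k/\kappa}$, $f\equiv-1/2$ and $F(x,\theta)=-[\alpha-\theta]_+$. Then $\Gap(x)=\alpha(1-x)$, and $x_{k+1}=0$ as long as $\theta_k\ge\alpha$. Use $\alpha=e^{-K/\kappa}$ for the first claim and $\alpha=e^{-1}$ for the second.
\end{proof}

The instability is not specific to the augmented term or the reflection. Consider extragradient applied to the Lagrangian, with $\lambda_0=0$ and $P_k(x,\lambda)\triangleq F(x,\theta_k)+\nabla f(x,\theta_k)^\top\lambda$:
\begin{equation}\label{eq:EG}
\begin{aligned}
x_k'&=\Pi_X[x_k-\gamma_kP_k(x_k,\lambda_k)],&\lambda_k'&=[\lambda_k+\rho_kf(x_k,\theta_k)]_+,\\
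x_{k+1}&=\Pi_X[x_k-\gamma_kP_k(x_k',\lambda_k')],&\lambda_{k+1}&=[\lambda_k+\rho_kf(x_k',\theta_k)]_+.
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:EG}
Theorems~\ref{thm:div} and~\ref{thm:sqrt} hold for \eqref{eq:EG}, even if the averages may include the midpoints computed so far.
\end{proposition}
\begin{proof}See Appendix~\ref{app:EG}.\end{proof}

\section{Convergence Analysis}\label{sec:up}
We now prove matching upper bounds. Call iteration $k$ \emph{stable} if
\begin{equation}\label{eq:stable}
\rho_k\le1\qquad\text{and}\qquad\gamma_k(\ell\|\lambda_k\|+4)\le1.
\end{equation}
The next two lemmas use only Assumption~\ref{as}(i)--(iii) and hold for any sequence $\theta_k\in\Theta$. The first shows that stable iterations remove the accumulated multiplier once the estimates are moderately accurate.

\begin{lemma}[Unwinding]\label{lem:unwind}
Suppose that for $p\le k<t$, iteration $k$ is stable, $\delta_k\le\sigma/2$, and the ratios $\rho_k/\gamma_k$ are nondecreasing and at most $\omega$. Put $R\triangleq R_t-R_p$. Then
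\begin{align}
\|\lambda_t\|&\le\max\Bigl\{\|\lambda_p\|+\sqrt\omega-\frac{\sigma R}{8},\ 2\sqrt\omega+\frac{21}\sigma\Bigr\},\label{eq:unwind}\\
\sigma\sum_{k=p}^{t-1}\rho_k\|\lambda_k\|&\le7R+\|\lambda_p\|^2+\omega.\label{eq:mean}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:lem}.\end{proof}

\begin{lemma}[Averaging over a window]\label{lem:avg}
Let $p<t$. Suppose that for $p\le k<t$, iteration $k$ is stable and $\gamma_k,\rho_k$ are nonincreasing. Let $B\ge1$ bound $\|\lambda_p\|,\dots,\|\lambda_t\|$. Then the mean $\bar x$ of $x_{p+1},\dots,x_t$ satisfies
\[
\Err(\bar x)\le\frac{\sqrt J}{t-p}\Bigl(\frac2{\gamma_{t-1}}+\frac{B^2}{\rho_{t-1}}+4\sum_{k=p-1}^{t-1}\delta_k+\sum_{k=p}^{t-1}\|\lambda_k\|\delta_k\Bigr).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:lem}.\end{proof}

\begin{theorem}[Convergence rates]\label{thm:up}
Under Assumption~\ref{as}, there are constants $c,C>0$, depending only on $\sigma$ and $J$, such that the following hold for all $K\ge1$.
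\begin{enumerate}
\item[(i)] The constant rule gives $\Err(\bar x_K)\le C\kappa/K$ and $\Err(\tilde x_K)\le C(\sqrt\kappa/K+e^{-cK/\kappa})$.
\item[(ii)] The diminishing rule gives $\Err(\tilde x_K)\le C(1/\sqrt K+e^{-cK/\kappa})$.
\item[(iii)] Each of the following outputs has error at most $C(1/K+e^{-cK/\kappa})$:
\begin{enumerate}
\item[(a)] $\tilde x_t$ under the warm-up rule, where $t$ is the largest power of $\Lambda$ with $t\le K$;
\item[(b)] $\tilde x_t$ under the feedback rule, where $t$ is the largest power of $2$ with $t\le K$;
\item[(c)] $\tilde x_K$ with $\gamma_k=1/4$ and $\rho_k=1$, if the constraints are affine in $x$;
\item[(d)] the decoupled output, obtained by learning for $\lfloor K/2\rfloor$ steps, freezing the estimate, and averaging $\lceil K/2\rceil$ iterates of Algorithm~\ref{alg} with $\gamma_k=1/(2\Lambda)$ and $\rho_k=1$.
\end{enumerate}
\end{enumerate}
\end{theorem}
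\begin{proof}See Appendix~\ref{app:up}.\end{proof}

\begin{remark}
Let $\kappa\ge2$, $\epsilon<2^{-21}$, $\sigma\le2^{-8}$ and $J\ge2$. Theorem~\ref{thm:sqrt}, Proposition~\ref{prop:delay} and Theorem~\ref{thm:up}(i) give the optimal iteration counts. The uniform average needs $\Theta(\kappa/\epsilon)$ iterations. With nonincreasing parameters, the best average needs $\Theta(\sqrt\kappa/\epsilon+\kappa\log(1/\epsilon))$. As $\epsilon\to0$, the latter exceeds the count for the decoupled scheme by a factor of order $\sqrt\kappa$.
\end{remark}

\begin{remark}
The warm-up rule lowers the step-size to order $1/k$ infinitely often. This is necessary. By Theorem~\ref{thm:div}, a fixed schedule with constant penalty $\rho$ that converges for every $\kappa$ must satisfy $\gamma_k<2^{10}/(\rho k)$ infinitely often. Theorem~\ref{thm:half} adds that the step-size must also rise again in order to beat $K^{-1/2}$.
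\end{remark}

\begin{remark}
In $\mathcal I(\tau,s)$ the early estimated problems are infeasible, as \cite{dey} allows. The lower bounds do not cover methods that reset the multipliers or project them onto a bounded set, as safeguarded methods do \cite{andreani}. Nor do they cover penalties that stay tiny until a time computed from $\kappa$ or $K$, which amounts to delaying the use of the constraints.
\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:wind}}\label{app:wind}
\paragraph{Membership.} The diameter of $X$ is $\sqrt3/2$. The operator $F$ is constant in $x$, has norm at most $1$, and is $s$-Lipschitz in $\theta$. Write $e=u-\psi(\theta)/4$, so that $|e|\le3/8$. The rows of $\nabla f$ are $(e,1/256,0)$ and $(0,0,1)$. They are orthogonal, so $\|\nabla f\|\le1$, and $\nabla f$ is $1$-Lipschitz in $x$.

We have $|f_1|\le1/8$ and $|f_2|\le1/2$. These functions are Lipschitz in $\theta$ with constants $1/8$ and $1/2$, respectively. The point $\hat x=(1/8,0,-1/2)$ has Slater margin $2^{-8}$. Finally, $2^{-k/\tau}\le e^{-k/\kappa}$ when $\kappa\ge2\tau$.

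\paragraph{Part (i).} The point $y=(1/8,1/2,-s)$ is feasible, and $F(y,0)=(0,-s/2,-1/2)$. Hence
\[
\Gap(x)\ge\frac s2\Bigl(\frac12-w\Bigr)-\frac{z+s}2,\qquad \mathbf 1^\top[f(x,0)]_+\ge z+s.
\]
If $z=0$, the second inequality gives $\Err(x)\ge s$. If $w\le1/4$, adding half of the second inequality to the first gives $\frac32\Err(x)\ge s/8$.

\paragraph{Part (ii).} The values $\psi(\theta_k)\in[0,1/2]$ are nondecreasing and vanish for $k\le\tau$. The $w$-component of $G_k$ therefore lies in $[-s,0]$, and it is zero for $k\le\tau$. The constraints contribute $\nu_k^{(1)}/256\ge0$ to this component of the search direction. This proves (ii).

\paragraph{Part (iii).} Let $a_k=\psi(\theta_k)/4\in[0,1/8]$, $e_k=u_k-a_k$, and
\[
\Delta=a_{\tau+1}-a_\tau=\frac{1-2^{-1/\tau}}8\in\Bigl[\frac1{16\tau},\frac1{16}\Bigr].
\]
For $k\ge\tau$ we have $0\le a_{k+1}-a_k\le\Delta$. For $k>\tau$, put $m_k=\min\{2^{k-\tau-1}\Delta,1/8\}$, so that $m_k\ge\Delta$. Since $2^\tau\ge2\tau$, we have $m_k=1/8$ for $k>2\tau$. For $k\le2\tau$ we have $\theta_k\ge1/4$. In the first range the quadratic term of $f_1$ contributes at least $1/128$ whenever $|u-a_k|\ge m_k$. In the second range the term $\theta_k/32$ does. Thus, for $x\in X$,
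\begin{equation}\label{eq:pos}
f_1(x,\theta_k)\ge\frac1{256}\qquad\text{if }k\le\tau,\ \text{ or if }k>\tau\text{ and }|u-a_k|\ge m_k.
\end{equation}

We show by induction on $k\le T$ that $w_k=0$, that $\lambda_k^{(1)}\ge R_k/256$, and that
\[
e_k=0\ \text{ if }k\le\tau,\qquad |e_k|\ge m_k\ \text{ if }k>\tau.
\]
These statements hold for $k=0$.

Suppose $k\le\tau$. The $u$-component of the search direction is zero and its $w$-component is nonnegative, so $u_{k+1}=w_{k+1}=0$. By \eqref{eq:pos}, the first multiplier increases by at least $\rho_k/256$. Also $e_{k+1}=0$ if $k<\tau$, and $e_{\tau+1}=-\Delta$. This completes the step.

Suppose $\tau<k<T$. By \eqref{eq:pos}, $\nu_k^{(1)}\ge\lambda_k^{(1)}\ge R_k/256$. Hence $\nu_k^{(1)}/256\ge s$, which gives $w_{k+1}=0$. Moreover $g\triangleq\gamma_k\nu_k^{(1)}\ge4$, and
\[
u_{k+1}=\Pi_{[-1/4,1/4]}[a_k+(1-g)e_k].
\]
It follows that
\begin{equation}\label{eq:dich}
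|u_{k+1}|=\tfrac14\qquad\text{or}\qquad|u_{k+1}-a_k|\ge3|e_k|.
\end{equation}
In the first case, $u_{k+1}$ is at distance at least $1/8$ from both $a_k$ and $a_{k+1}$. In the second case, $|e_{k+1}|\ge3|e_k|-\Delta\ge2|e_k|$. In either case, $|u_{k+1}-a_k|\ge m_k$ and $|e_{k+1}|\ge m_{k+1}$. Applying \eqref{eq:pos} at $x_{k+1}$ gives $\lambda^{(1)}_{k+1}\ge R_{k+1}/256$. \qed

\section{Proof of Theorem~\ref{thm:sqrt}}\label{app:sqrt}
Use $\mathcal I(\tau,s)$ with $\tau=\lfloor\kappa/2\rfloor\ge\kappa/4$ and $s=2^{-16}\min\{1,\sqrt\tau/K\}$.

Suppose first that $\rho_\tau\le\tau^{-1/2}$. On $X$ we have $f_2(\cdot,\theta_k)\le0$ for $k\le\tau$, and $f_2(\cdot,\theta_k)\le s$ for all $k$. Since the penalties are nonincreasing, for $k<K$ we get
\[
\nu_k^{(2)}\le sK\rho_\tau\le2^{-16}.
\]
The $z$-component of the search direction is $\nu_k^{(2)}-1/2<0$. Hence $z_k=0$ for all $k\le K$.

Suppose instead that $\rho_\tau>\tau^{-1/2}$. For $k>\tau$ we then have $R_k\ge\tau\rho_\tau\ge\sqrt\tau\ge2^{16}s$. Let $T$ be the first $k>\tau$ with $\gamma_kR_k<2^{10}$, and let $T=\infty$ if there is none. Lemma~\ref{lem:wind}(iii) gives $w_k=0$ for $k\le T$. For $k\ge T$ we have $\gamma_k\le\gamma_T<2^{10}/\sqrt\tau$. By Lemma~\ref{lem:wind}(ii),
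\[
w_k\le2^{10}sK/\sqrt\tau\le2^{-6}\qquad\text{for all }k\le K.
\]

The conditions $z=0$ and $w\le1/4$ are each preserved by convex combinations. In both cases, Lemma~\ref{lem:wind}(i) shows that the error is at least $s/12\ge2^{-21}\min\{1,\sqrt\kappa/K\}$. \qed

\section{Proof of Theorem~\ref{thm:half}}\label{app:half}
If $R_k\to\infty$ and $\gamma_kR_k\ge2^{10}$ for all large $k$, then Theorem~\ref{thm:div} gives (a). Otherwise, either $R_k$ is bounded or $\gamma_TR_T<2^{10}$ for infinitely many $T$. We prove (b) in these two cases.

Let $\alpha=\min\{1,\rho_0/4\}$. For $S\ge\rho_0$, put $s=\alpha/(2S)\le1/8$. Consider the instance with $x=(w,z)\in[0,\frac12]\times[-\frac12,0]$, $x_0=0$, $\Theta=[0,1]$, $\theta^*=0$, and
\[
F=(-\alpha s,-\tfrac12),\qquad f=s(2w-1)+\frac z2+\Bigl(s+\frac\alpha{\rho_0}\Bigr)\theta.
\]
The estimates are $\theta_0=1$ and $\theta_k=0$ for $k\ge1$, as produced by $H(\theta)=\theta$ with unit step. This instance belongs to $\mathcal P(1)$, with Slater point $(0,-1/2)$. The point $(1/2,0)$ is feasible and $z\le0$ on $X$, so
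\begin{equation}\label{eq:gap2}
\Gap(w,z)\ge\alpha s(1/2-w).
\end{equation}

The search direction is $(2s\nu_k-\alpha s,\ (\nu_k-1)/2)$. If $x_k=0$ and $\alpha/2\le\nu_k\le1$, then $x_{k+1}=0$ and $\lambda_{k+1}=\nu_k$. Now $\nu_0=\alpha$, and $f(0,\theta_k)=-s$ for $k\ge1$. By induction, as long as $R_{k+1}\le S$,
\[
\nu_k=\alpha-s(R_{k+1}-\rho_0)\in[\alpha/2,1]\qquad\text{and}\qquad x_{k+1}=0.
\]
In every iteration we also have $w_{k+1}\le w_k+\gamma_k\alpha s$.

If $R_k$ is bounded, take $S=\sup_kR_k$. The method never moves, and \eqref{eq:gap2} gives (b).

Otherwise, take any $T\ge1$ with $\gamma_TR_T<2^{10}$. Set $S=R_T$ and $K=T+\lfloor R_T^2/2^{11}\rfloor$. Then $x_k=0$ for $k\le T$. Since the step-sizes are nonincreasing, for $k\le K$ we have
\[
w_k\le(K-T)\gamma_T\alpha s\le\frac{R_T^2}{2^{11}}\cdot\frac{2^{10}}{R_T}\cdot\frac1{2R_T}=\frac14.
\]
Moreover $K\ge R_T^2/2^{11}$. By \eqref{eq:gap2},
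\[
E_K(1)\ge\frac{\alpha^2}{8R_T}\ge\frac{2^{-9}\alpha^2}{\sqrt K}.
\]
There are infinitely many such $T$, and $K\ge T$, so (b) follows. \qed

\section{Proof of Proposition~\ref{prop:EG}}\label{app:EG}
We check the induction of Appendix~\ref{app:wind} for \eqref{eq:EG}. For $k\le\tau$, neither half-step moves $u$ or $w$, and \eqref{eq:pos} gives the growth of the multiplier.

Let $\tau<k<T$. By \eqref{eq:pos}, the first components of $\lambda_k$ and $\lambda_k'$ are both at least $R_k/256$. Hence $w_k'=w_{k+1}=0$, and the corresponding products $g,g'$ with $\gamma_k$ are at least $4$. The number $e_k'=u_k'-a_k$ has the sign opposite to $e_k$, and
\[
|e_k'|\ge\min\{3|e_k|,1/8\}\ge m_k.
\]
So \eqref{eq:pos} applies at $x_k'$ and gives $\lambda_{k+1}^{(1)}\ge R_{k+1}/256$.

Next, $u_{k+1}$ is the projection of $a_k+e_k-g'e_k'$, and $|e_k-g'e_k'|\ge|e_k|+4|e_k'|$. If $|e_k'|\ge1/8$, this exceeds $3/8$, so the projection lands on an endpoint. Otherwise $|e_k'|\ge3|e_k|$. Thus \eqref{eq:dich} holds, and $|e_{k+1}|\ge m_{k+1}$ follows as before.

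Finally, $w_k'$ and $w_{k+1}$ are always at most $w_k+\gamma_ks$. In the first case of Appendix~\ref{app:sqrt}, the second components of $\lambda_k$ and $\lambda_k'$ are at most $sK\rho_\tau$ for $k<K$. The proofs of both theorems now apply unchanged. \qed

\section{Proofs of Lemmas~\ref{lem:unwind} and~\ref{lem:avg}}\label{app:lem}
\paragraph{One-step inequality.} Define
\[
\Phi_k(x)\triangleq\frac{\|[\lambda_k+\rho_kf(x,\theta_k)]_+\|^2-\|\lambda_k\|^2}{2\rho_k}.
\]
This function is convex, and $\nabla\Phi_k(x_k)=\nabla f(x_k,\theta_k)^\top\nu_k$. When $\rho_k\le1$, its gradient is Lipschitz with constant $L_k\triangleq\ell(\|\lambda_k\|+\rho_k)+\rho_k\le\ell\|\lambda_k\|+2$. For $y\in X$, the projection inequality and the descent lemma give
\begin{align*}
\ip{G_k+\nabla\Phi_k(x_k)}{x_{k+1}-y}&\le\frac{\|x_k-y\|^2-\|x_{k+1}-y\|^2-\|x_{k+1}-x_k\|^2}{2\gamma_k},\\
\ip{\nabla\Phi_k(x_k)}{x_{k+1}-y}&\ge\Phi_k(x_{k+1})-\Phi_k(y)-\frac{L_k}2\|x_{k+1}-x_k\|^2.
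\end{align*}
A stable iteration has $1/\gamma_k-L_k\ge2$. Using the dual update to evaluate $\Phi_k(x_{k+1})$, we obtain
\begin{equation}\label{eq:one}
\ip{G_k}{x_{k+1}-y}+\frac{\|\lambda_{k+1}\|^2-\|\lambda_k\|^2}{2\rho_k}
\le\Phi_k(y)+\frac{\|x_k-y\|^2-\|x_{k+1}-y\|^2}{2\gamma_k}-\|x_{k+1}-x_k\|^2.
\end{equation}
If $f(y,\theta_k)\le v$ componentwise, then $\|[\lambda_k+\rho_kf(y,\theta_k)]_+\|\le\|\lambda_k+\rho_kv\|$. In that case
\begin{equation}\label{eq:phi}
\Phi_k(y)\le\ip{\lambda_k}{v}+\rho_k\|v\|^2/2.
\end{equation}

\paragraph{Proof of Lemma~\ref{lem:unwind}.} Take $y=\hat x$ and $v=f(\hat x,\theta_k)$. Every component of $v$ is at most $-\sigma/2$, so \eqref{eq:phi} gives $2\Phi_k(\hat x)\le1-\sigma\|\lambda_k\|$. Also $\ip{G_k}{x_{k+1}-\hat x}\ge-3$. Put $\omega_k=\rho_k/\gamma_k$ for $k<t$, put $\omega_t=\omega$, and define
\[
V_k\triangleq\|\lambda_k\|^2+\omega-\omega_k(1-\|x_k-\hat x\|^2).
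\]
Then $\|\lambda_k\|^2\le V_k\le\|\lambda_k\|^2+\omega$. Multiplying \eqref{eq:one} by $2\rho_k$ and using $\omega_{k+1}\ge\omega_k$ yields
\begin{equation}\label{eq:drift}
V_{k+1}\le V_k+\rho_k(7-\sigma\|\lambda_k\|).
\end{equation}
Summing \eqref{eq:drift} proves \eqref{eq:mean}.

Let $v_k=\sqrt{V_k}$ and $b=\max\{\sqrt{2\omega},20/\sigma\}$. If $v_k\ge b$, then $\|\lambda_k\|\ge0.7v_k$, so $\sigma\|\lambda_k\|-7\ge0.35\,\sigma v_k$. By \eqref{eq:drift} and concavity of the square root, $v_{k+1}\le v_k-\sigma\rho_k/8$. If $v_k<b$, then $v_{k+1}\le\sqrt{b^2+7}\le b+1$. In both cases,
\[
v_{k+1}\le\max\{v_k-\sigma\rho_k/8,\ 2\sqrt\omega+21/\sigma\}.
\]
Iterating, with $v_p\le\|\lambda_p\|+\sqrt\omega$ and $\|\lambda_t\|\le v_t$, proves \eqref{eq:unwind}. \qed

\paragraph{Proof of Lemma~\ref{lem:avg}.} Write $N=t-p$, $D=\sum_{k=p-1}^{t-1}\delta_k$, $F_*=F(\cdot,\theta^*)$ and $d_k=F_*(x_k)-F_*(x_{k-1})$. Sums without limits run over $p\le k<t$. Fix a feasible $y$.

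The vector $G_k$ is within $2\delta_k+\delta_{k-1}$ of $F_*(x_{k+1})-d_{k+1}+d_k$. By monotonicity,
\begin{align*}
\ip{G_k}{x_{k+1}-y}\ge{}&\ip{F_*(y)}{x_{k+1}-y}-\ip{d_{k+1}}{x_{k+1}-y}+\ip{d_k}{x_k-y}\\
&-\|x_k-x_{k-1}\|\,\|x_{k+1}-x_k\|-2\delta_k-\delta_{k-1}.
\end{align*}
We sum this, using $\|d_k\|\le1$ for the two boundary terms and Young's inequality for the products:
\[
\sum\ip{G_k}{x_{k+1}-y}\ge N\ip{F_*(y)}{\bar x-y}-\frac52-\sum\|x_{k+1}-x_k\|^2-3D.
\]
With $v=f(y,\theta_k)-f(y,\theta^*)$, inequality \eqref{eq:phi} gives $\Phi_k(y)\le(\|\lambda_k\|+\frac12)\delta_k$.

Now sum \eqref{eq:one}. The sequences $1/\gamma_k$ and $1/\rho_k$ are nondecreasing, so summation by parts bounds the two sums of differences by $1/(2\gamma_{t-1})$ and $B^2/(2\rho_{t-1})$. Therefore
\[
N\Gap(\bar x)\le\frac1{2\gamma_{t-1}}+\frac{B^2}{2\rho_{t-1}}+\frac52+\frac72D+\sum\|\lambda_k\|\delta_k.
\]
Since $\gamma_{t-1}\le1/4$, this implies the stated bound for the gap.

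For the infeasibility, the dual update gives $f(x_{k+1},\theta_k)\le(\lambda_{k+1}-\lambda_k)/\rho_k$. Summation by parts and $\lambda_k\ge0$ give $\sum f(x_{k+1},\theta_k)\le\lambda_t/\rho_{t-1}$. By convexity and the Lipschitz bound in $\theta$,
\[
N\|[f(\bar x,\theta^*)]_+\|\le B/\rho_{t-1}+D.
\]
Passing to the $\ell_1$ norm costs a factor $\sqrt J$. \qed

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}
Constants $C,C_1,C_2\ge1$ depend only on $\sigma$ and $J$, and $C$ may change from line to line. Let $k_0=\lceil\kappa\ln(2/\sigma)\rceil\le2\kappa/\sigma$, so that $\delta_k\le\sigma/2$ for $k\ge k_0$. Since $\Err\le\sqrt J$, every claim is trivial for $K\le C\kappa$ after enlarging its constant. We may thus assume that $K/\kappa$ exceeds any fixed constant. On a window $p\le k<t$, we will use $\delta_k\le e^{1-p/\kappa}$ for $k\ge p-1$.

\paragraph{Constant rule.} Let $h=\sigma/(30\sqrt\kappa)$, so that $\|\lambda_{k_0}\|\le hk_0$. If $\|\lambda_k\|\le hk_0+23/\sigma$, then iteration $k$ is stable, because
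\[
h(hk_0+27/\sigma)\le2/900+27/30<1.
\]
By induction and \eqref{eq:unwind} with $\omega=1$, this bound on the multiplier holds for all $k\ge k_0$. The same inequality gives $\|\lambda_k\|\le23/\sigma$ for $k\ge k_1\triangleq9k_0/\sigma$. Lemma~\ref{lem:avg} with $p=\lfloor K/2\rfloor$ and $t=K$ proves the bound for $\tilde x_K$.

For $\bar x_K$, apply Lemma~\ref{lem:avg} with $p=k_1$, and use $\sum_{k\ge0}\delta_k\le\kappa+1$. By convexity of $\Err$,
\[
K\Err(\bar x_K)\le k_1\sqrt J+C(\sqrt\kappa+\kappa)\le C\kappa.
\]

\paragraph{Diminishing rule.} We have $\|\lambda_k\|\le\frac25\sqrt k$, so $\gamma_k(\|\lambda_k\|+4)\le\frac2{25}+\frac45<1$ and every iteration is stable. Moreover,
\[
R_k-R_{k_0}\ge\tfrac25\bigl(\sqrt{k+1}-\sqrt{k_0+1}\bigr).
\]
Inequality \eqref{eq:unwind} with $\omega=1$ gives $\|\lambda_k\|\le23/\sigma$ for $k\ge81(k_0+1)/\sigma^2$. Lemma~\ref{lem:avg} with $p=\lfloor K/2\rfloor$ and $t=K$ proves (ii).

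\paragraph{Warm-up rule.} Consider a run of iterations starting at $p$, with $\rho_k=1$, $\gamma_k=1/(2B)$ and $\delta_k\le\sigma/2$. Suppose $B\ge\Lambda$ and $\|\lambda_p\|\le B$. Here $\omega=2B$, and
\[
\sqrt\omega\le B/8,\qquad2\sqrt\omega+21/\sigma\le B/2.
\]
An iteration with $\|\lambda_k\|\le9B/8$ is stable. By induction and \eqref{eq:unwind}, all iterations of the run are stable and
\begin{equation}\label{eq:stage}
\|\lambda_k\|\le\max\{9B/8-\sigma(k-p)/8,\ B/2\}.
\end{equation}
In particular, the multiplier has norm at most $B/2$ after $8B/\sigma$ steps.

Write $t=\Lambda^{j+1}$. Since $t>K/\Lambda$, we may assume that $j\ge1$ and $\Lambda^j\ge k_0$. Epoch $j$ starts with $\|\lambda_{\Lambda^j}\|\le\Lambda^j$, so \eqref{eq:stage} applies to each of its stages in turn. The stages take at most $16\Lambda^j/\sigma=t/8$ iterations, and hence end before iteration $t/2$. From iteration $t/2$ to the end of the epoch, $\gamma_k=1/(2\Lambda)$ and $\|\lambda_k\|\le9\Lambda/8$. Lemma~\ref{lem:avg} with $p=t/2$ proves (iii)(a).

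\paragraph{Feedback rule.} Every iteration is stable by construction. Put
\[
b_j=1+\|\lambda_{2^j}\|,\qquad M_j=\max_{2^j\le k\le2^{j+1}}\|\lambda_k\|.
\]
If $2^j\ge k_0$, Lemma~\ref{lem:unwind} applies on every initial segment of block $j$, with $\omega=4+M_j$. Since $2\sqrt{4+M_j}\le M_j/2+4$, it gives
\[
M_j\le b_j+M_j/2+4+21/\sigma,\qquad\text{hence}\qquad M_j\le2b_j+50/\sigma.
\]
Thus $1+2\sqrt\omega+21/\sigma\le C_1\sqrt{b_j}$. We also have $\omega\le4+2^{j+1}$. So there is $j_0$ with $k_0\le2^{j_0}\le C\kappa$ such that $\sqrt\omega\le\sigma2^j/16$ for all $j\ge j_0$. At the end of the block, \eqref{eq:unwind} then gives
\[
b_{j+1}\le\max\{b_j-\sigma2^j/16,\ C_1\sqrt{b_j}\}\qquad(j\ge j_0).
\]
By induction, $b_j\le A\triangleq\max\{1+2^{j_0},C_1^2\}\le C\kappa$ for $j\ge j_0$.

Let $j_1\ge j_0$ be the least index with $\sigma2^{j_1}/16\ge A$. Then $2^{j_1}\le C_2\kappa$. For $j\ge j_1$ the recursion reduces to $b_{j+1}\le C_1\sqrt{b_j}$, and so
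\[
b_j\le C_1^2A^{2^{j_1-j}}\le C\kappa^{C_2/\xi},\qquad\text{where }\xi\triangleq2^j/\kappa.
\]

Now let $t=2^{j+1}$, so that $2^j>K/4$. We may assume $\xi\ge4C_2$, which implies $j\ge j_1$. Apply Lemma~\ref{lem:avg} to block $j$ with $B=1+M_j\le C\kappa^{C_2/\xi}$. By \eqref{eq:mean}, the sum of $\|\lambda_k\|$ over the block is at most $C(2^j+B^2)$. Therefore
\[
\Err(\tilde x_t)\le C\bigl(\kappa^{2C_2/\xi}\,2^{-j}+e^{-\xi}\bigr).
\]
If $\xi\ge\ln\kappa$, the first term in parentheses is at most $C/K$. Otherwise it is at most $\kappa^{-1/2}\le e^{-\xi/2}$. This proves (iii)(b).

\paragraph{Affine constraints.} Here $\ell=0$, so every iteration with $\gamma_k=1/4$ and $\rho_k=1$ is stable. Inequality \eqref{eq:unwind}, with $\omega=4$ and $\|\lambda_{k_0}\|\le k_0$, gives $\|\lambda_k\|\le25/\sigma$ for $k\ge9k_0/\sigma$. Lemma~\ref{lem:avg} with $p=\lfloor K/2\rfloor$ and $t=K$ proves (iii)(c).

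\paragraph{Decoupled scheme.} The frozen estimate has error at most $e^{-\lfloor K/2\rfloor/\kappa}\le\sigma/2$, and the optimization phase starts with a zero multiplier. By \eqref{eq:stage} with $B=\Lambda$, every iteration is stable and $\|\lambda_k\|\le9\Lambda/8$. Lemma~\ref{lem:avg} with $p=0$ proves (iii)(d). \qed

\end{document}
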